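\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{\textbf{Optimal Byzantine Attacks in Tree Networks Below the Blinding Threshold: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits distributed detection in a tree network whose Byzantine nodes flip the one-bit decisions passing through them. Kailkhura, Brahma, Dulek, Han and Varshney showed that, when fewer than half of the decisions from a level meet a Byzantine, flipping every bit minimizes the Kullback-Leibler divergence of that level at the fusion center (FC). We prove this theorem by one linear change of variable. The divergence becomes an integral whose limits and numerator do not depend on the attack, and whose denominator grows with the flipping probabilities. The proof covers every operating point at which the probability of detection exceeds the probability of false alarm. It also shows that the optimal strategy of a level is unique if that level contains a Byzantine.
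\end{abstract}

\section{Introduction}
In a tree network for distributed detection, each sensor reduces its observation to one bit, and its ancestors relay that bit to a fusion center (FC). A compromised node, called a \textit{Byzantine}, can therefore falsify the decisions of its whole subtree. An attacker who controls at least half of the decisions from a level can make them useless, and the FC is then said to be blind to that level.

A weaker attacker has an optimization problem to solve. It chooses how often to turn a $0$ into a $1$ and how often to do the reverse, with the aim of minimizing the Kullback-Leibler divergence (KLD) between the distributions of a received bit under the two hypotheses. The main theorem of Kailkhura, Brahma, Dulek, Han and Varshney~\cite[Theorem~1]{source} states that the best choice is to flip every bit. Our purpose is to give a simpler proof of it.

\subsection{Related Work}
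Attacks that minimize the KLD were studied for parallel networks in~\cite{Marano,Rawat}. The always-flip theorem appears for perfect trees in~\cite[Theorem~2]{perfect} and for regular trees in~\cite{source}. These are the proofs known to us, and both have two stages. The first reduces the problem to equal flipping probabilities, and the second shows that the KLD decreases in their common value. Together the stages require the signs of three derivatives, each found from a chain of rational inequalities and the bounds $1-1/x\leq\log x\leq x-1$. For the Chernoff information in a parallel network, monotonicity in each flipping probability separately is the subject of~\cite[Lemma~3]{chernoff}, which also rests on a long derivative computation.

General information-theoretic tools suggest another route. One would construct a channel that degrades an arbitrary attack into the always-flip attack in the sense of Blackwell~\cite{Blackwell}, verify that its entries are probabilities, and invoke the data processing inequality, together with its equality case for uniqueness. Our proof needs neither the auxiliary channel nor the inequality.

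The integral from which we start is classical. It is the binary case of the representation of the KLD as an integral of $\chi^2$-divergences; see Nishiyama and Sason~\cite{NS}. Such representations are used to study the contraction of the KLD by a channel in~\cite{CRS,PW}. In a similar spirit, Jiao \textit{et al.}~\cite{Jiao} study data processing for binary channels by differentiating a divergence in its second argument. What we add is the observation that, in the coordinate of the unattacked decision, this integral makes the theorem of~\cite{source} immediate. No result from any of these papers is used in our proofs.

\subsection{Main Contributions}
Consider a level at which the probability of detection exceeds the probability of false alarm, and from which fewer than half of the decisions meet a Byzantine.
\begin{itemize}
\item We write the KLD of the level as an integral in which the attack enters only through the denominator.
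\item We read off from it that always flipping is optimal, whatever strategies the other levels use, and that no other strategy is optimal if the level contains a Byzantine.
\item When the probability of detection is below one, we obtain from the same formula the strict monotonicity properties used elsewhere in~\cite{source}.
\end{itemize}

Section~\ref{model} recalls the model, Section~\ref{attack} contains the proofs, and Section~\ref{concl} closes the paper.

\section{System Model}
\label{model}
We adopt the model and notation of~\cite{source}. The network is a regular tree with the FC at its root and $N_k$ nodes at level $k$, for $1\leq k\leq K$. A fraction $\alpha_k$ of the nodes at level $k$ are Byzantines.

\subsection{Modus Operandi of the Nodes}
Every node decides between hypotheses $H_0$ and $H_1$. A node at level $k$ decides $1$ with probability $P_{fa}^k$ under $H_0$ and with probability $P_d^k$ under $H_1$. As in~\cite{source}, the decisions are informative, and we assume throughout that
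\begin{equation}
\label{informative}
0\leq P_{fa}^k<P_d^k\leq 1 .
\end{equation}
An honest node passes its own decision and those of its descendants to its parent unchanged.

\subsection{Byzantine Attack Model}
A Byzantine at level $j$ changes a $0$ into a $1$ with probability $P_{1,0}^j$, and a $1$ into a $0$ with probability $P_{0,1}^j$. These \textit{flipping probabilities} may be chosen freely in $[0,1]$. No path to the FC contains two Byzantines, so the fraction of level-$k$ decisions that meet one is $t_k=\sum_{j=1}^k\alpha_j$. In the model, a level-$k$ decision equal to $0$ or $1$ arrives inverted with respective probability
\begin{equation}
\label{beta}
\beta_{1,0}^k=\sum_{j=1}^k\alpha_jP_{1,0}^j,
\qquad
\beta_{0,1}^k=\sum_{j=1}^k\alpha_jP_{0,1}^j .
\end{equation}
Both numbers lie in $[0,t_k]$.

\subsection{Binary Hypothesis Testing at the Fusion Center}
A bit received from level $k$ equals $1$ with probability $\pi_{1,0}^k$ under $H_0$ and $\pi_{1,1}^k$ under $H_1$, where
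\begin{equation}
\label{pi}
\begin{split}
\pi_{1,0}^k&=\beta_{1,0}^k(1-P_{fa}^k)+(1-\beta_{0,1}^k)P_{fa}^k,\\
\pi_{1,1}^k&=\beta_{1,0}^k(1-P_{d}^k)+(1-\beta_{0,1}^k)P_{d}^k .
\end{split}
\end{equation}
The KLD of level $k$ is
\begin{equation}
\label{kld}
D_k=\pi_{1,0}^k\log\frac{\pi_{1,0}^k}{\pi_{1,1}^k}
+(1-\pi_{1,0}^k)\log\frac{1-\pi_{1,0}^k}{1-\pi_{1,1}^k}.
\end{equation}
Logarithms are natural, $0\log 0=0$, and $y\log(y/0)=+\infty$ for $y>0$. The attacker's objective for the whole network is $D=\sum_{k=1}^KN_kD_k$, which serves in~\cite{source} as the missed detection error exponent.

\section{Optimal Byzantine Attack}
\label{attack}
Fix a level $k$ with $t_k<1/2$, and abbreviate
\[
p=P_{fa}^k,\quad q=P_d^k,\quad a=\beta_{1,0}^k,\quad b=\beta_{0,1}^k,\quad c=1-a-b .
\]
Every attack has $c\geq 1-2t_k>0$. We first separate the operating point $(p,q)$ from the attack $(a,b)$.

\begin{lemma}
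\label{lem}
If $t_k<1/2$ and $P_{fa}^k<P_d^k$, then
\begin{equation}
\label{key}
D_k=\int_p^q\frac{x-p}{\left(x+\dfrac{a}{c}\right)\left(1-x+\dfrac{b}{c}\right)}\,dx .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $u=\pi_{1,0}^k$ and $v=\pi_{1,1}^k$. By~\eqref{pi}, $u=a+cp$ and $v=a+cq$, so $u<v$. Expressing the two logarithms in~\eqref{kld} as integrals gives
\[
D_k=\int_u^v\left(\frac{1-u}{1-s}-\frac{u}{s}\right)ds
=\int_u^v\frac{s-u}{s(1-s)}\,ds .
\]
(If $u=0$, the term $u/s$ vanishes. If $v=1$, all three expressions are $+\infty$.) Now substitute $s=a+cx$. Then $s-u=c(x-p)$, $1-s=b+c(1-x)$ and $ds=c\,dx$. Dividing numerator and denominator by $c^2$ yields~\eqref{key}.
\end{IEEEproof}

The optimal attack can now be read off. The following statement contains~\cite[Theorem~1]{source}.

\begin{theorem}
\label{main}
Let $\sum_{j=1}^k\alpha_j<1/2$ and $P_{fa}^k<P_d^k$. Then $D_k$ is nonincreasing in every flipping probability. In particular, for any strategies at the other levels, $D_k$ is minimized by
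\[
(P_{0,1}^k,P_{1,0}^k)=(1,1).
\]
If $\alpha_k>0$, this pair is the only minimizer.
\end{theorem}
\begin{IEEEproof}
By~\eqref{beta}, raising a flipping probability can only raise $a$ and $b$ and lower $c$, which stays positive. Hence it can only raise $a/c$ and $b/c$, and so it can only lower the positive integrand in~\eqref{key}. This proves monotonicity and optimality.

Suppose that $\alpha_k>0$. At $(1,1)$ we have $a,b>0$, so the integral is finite. Any other pair makes $a/c$ or $b/c$ strictly smaller and neither of them larger. The integrand is then strictly larger on all of $(p,q)$, and so $D_k$ is strictly larger.
\end{IEEEproof}

If $\alpha_k=0$, then $D_k$ does not depend on $(P_{0,1}^k,P_{1,0}^k)$, so the condition for uniqueness cannot be dropped. If $t_K<1/2$, Theorem~\ref{main} applies to every level. Setting all flipping probabilities to one then minimizes all the $D_k$ at once, and hence minimizes $D$.

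The size of $P_{fa}^k$ played no role above. By comparison, the argument in the arXiv version of~\cite{source} passes through the inequality $(1-q)/(1-p)>(1-2q)/(1-2p)$. Its left side minus its right side is $(q-p)/[(1-p)(1-2p)]$, so that step applies only when $P_{fa}^k<1/2$.

As an illustration, take the values $P_{fa}^k=0.2$, $P_d^k=0.8$ and $t_k=0.4$ used in~\cite{source}. When all Byzantines always flip, $a/c=b/c=2$, and~\eqref{key} gives
\[
D_k=\int_{0.2}^{0.8}\frac{x-0.2}{(x+2)(3-x)}\,dx=0.12\log\frac{14}{11}\approx 0.029 .
\]
This agrees with~\eqref{kld} at $\pi_{1,0}^k=0.44$ and $\pi_{1,1}^k=0.56$.

Formula~\eqref{key} also yields the monotonicity properties behind Lemmas~2, 3 and~4 of~\cite{source}, where they are treated by separate derivative arguments.

\begin{corollary}
Let $t_k<1/2$ and $P_{fa}^k<P_d^k<1$. With the remaining parameters held fixed in each case,
\begin{enumerate}
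\item $D_k$ is strictly decreasing in $P_{1,0}^j$ and in $P_{0,1}^j$, for every $j\leq k$ with $\alpha_j>0$;
\item the minimum of $D_k$ over all flipping probabilities depends on $\alpha_1,\dots,\alpha_k$ only through $t_k$, and is strictly decreasing in $t_k$;
\item $D_k$ is strictly increasing in $P_d^k$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
On $(p,q)$ the integrand in~\eqref{key} is positive and at most $1/(1-q)$, so the integral is finite. In 1), raising the flipping probability strictly raises $a/c$ or $b/c$ and lowers neither. In 2), Theorem~\ref{main} places the minimum at $a=b=t_k$, where $a/c=b/c=t_k/(1-2t_k)$ is strictly increasing in $t_k$. In 3), $q=P_d^k$ occurs in~\eqref{key} only as the upper limit of integration.
\end{IEEEproof}

\section{Conclusion}
\label{concl}
We gave a short proof that always flipping minimizes the KLD of an informative level when fewer than half of its decisions meet a Byzantine. The attack acts on the probability of a $1$ by the affine map $x\mapsto a+cx$. Undoing this map inside the integral for the KLD leaves the attack in two terms of the denominator, and both are largest when every bit is flipped. The argument uses the fact that a binary distribution has a single parameter, and we have not addressed larger decision alphabets.

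\begin{thebibliography}{10}

\bibitem{source}
B.~Kailkhura, S.~Brahma, B.~Dulek, Y.~S. Han, and P.~K. Varshney, ``Distributed detection in tree networks: Byzantines and mitigation techniques,'' arXiv:1410.5904, Oct. 2014.

\bibitem{Marano}
S.~Marano, V.~Matta, and L.~Tong, ``Distributed detection in the presence of Byzantine attacks,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~1, pp. 16--29, 2009.

\bibitem{Rawat}
A.~S. Rawat, P.~Anand, H.~Chen, and P.~K. Varshney, ``Collaborative spectrum sensing in the presence of Byzantine attacks in cognitive radio networks,'' \emph{IEEE Trans. Signal Process.}, vol.~59, no.~2, pp. 774--786, 2011.

\bibitem{perfect}
B.~Kailkhura, S.~Brahma, Y.~S. Han, and P.~K. Varshney, ``Distributed detection in tree topologies with Byzantines,'' arXiv:1309.4513, 2013.

\bibitem{chernoff}
B.~Kailkhura, Y.~S. Han, S.~Brahma, and P.~K. Varshney, ``Asymptotic analysis of distributed Bayesian detection with Byzantine data,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~5, pp. 608--612, 2015; arXiv:1408.3434.

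\bibitem{Blackwell}
D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Ann. Math. Statist.}, vol.~24, no.~2, pp. 265--272, 1953.

\bibitem{NS}
T.~Nishiyama and I.~Sason, ``On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications,'' arXiv:2004.11197, 2020.

\bibitem{CRS}
M.-D. Choi, M.~B. Ruskai, and E.~Seneta, ``Equivalence of certain entropy contraction coefficients,'' \emph{Linear Algebra Appl.}, vol. 208/209, pp. 29--36, 1994.

\bibitem{PW}
Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' arXiv:1508.06025, 2015.

\bibitem{Jiao}
J.~Jiao, T.~Courtade, A.~No, K.~Venkat, and T.~Weissman, ``Information measures: The curious case of the binary alphabet,'' arXiv:1404.6810, 2014.

\end{thebibliography}
\end{document}
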